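# An elementary derivation of the robust counterpart of a linear program with ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski proved that the robust counterpart of a linear program is equivalent to an explicit conic quadratic program when the uncertainty set is a bounded intersection of finitely many ellipsoids satisfying a Slater condition. We give a short, self-contained proof which uses no duality, separation or projection theorem. As in Rolle's theorem, we maximize a smooth function vanishing on the boundary of the set. The equation "derivative = 0" yields the auxiliary variables of the program up to an error $\varepsilon$, and the Slater point allows us to let $\varepsilon\to0$. We also show that boundedness can be dropped. Without the Slater condition an equivalent conic quadratic program still exists, but the explicit one may be inexact.

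*Keywords:* Linear programming; Robust counterpart; Ellipsoidal uncertainty; Conic quadratic programming; Logarithmic barrier

## 1. Introduction

Suppose that the matrix $A$ of a linear program

$$\min\{c^{\mathrm T}x\mid Ax\ge 0,\ f^{\mathrm T}x=1\}$$

is known only to lie in a set $\mathcal U\subset\mathbb R^{m\times n}$. Requiring the constraints to hold for all such matrices gives the *robust counterpart*

$$(P_{\mathcal U})\qquad \min\{c^{\mathrm T}x\mid Ax\ge0\ \ \forall A\in\mathcal U;\ f^{\mathrm T}x=1\},$$

whose feasible points are called *robust feasible*. The main theorem of Ben-Tal and Nemirovski [3, Theorem 3.1] converts this semi-infinite problem into a conic quadratic program (CQP), provided that $\mathcal U$ is a bounded intersection of finitely many ellipsoids with a Slater point.

The derivations of this result known to us all pass through a duality theorem. In [3], the search for the worst value of a constraint is written as a conic problem and dualized by means of [12, Theorem 4.2.1]. The book [1, Section 1.3] does the same for general conic uncertainty sets, while [2] and [13] use Fenchel and general convex duality. In each case the essential work is done by the quoted theorem. Its standard proof separates two convex sets and then rules out a degenerate separating hyperplane.

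There are also elementary routes to duality. Least-squares and nearest-point arguments give Farkas' lemma [6,9]. Exterior penalties give Lagrange multipliers [10]; for conic constraints this is done in [14] with the help of projections onto convex cones. The penalized minimizers are in general infeasible, so one has to prove that they converge to a solution of the original problem.

The proof below needs neither a dual problem nor any convex analysis. Its tools are compactness, the vanishing of the derivative at an interior maximum, Cauchy's inequality and linear algebra. The auxiliary variables are given by a formula. The maximizers which produce them lie *inside* the uncertainty set, where robust feasibility applies directly, and their convergence is never needed. This is the sense in which the proof is simpler than the earlier ones, once the theorems those rely on are counted.

The ingredients are classical. The logarithm of our test function is the logarithmic barrier [7]. Formula (4) and the error bound (5) below are versions of the familiar multiplier estimate and gap bound on the central path [5, Section 11.2.2]. Bounding multipliers at a Slater point is standard, and the central path has been used to prove strong duality in linear programming (see, e.g., [11]). Our contribution is to arrange these ideas into a direct and complete proof of the theorem of [3], which we have not seen done elsewhere.

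Section 2 contains the one analytic step. Section 3 states the theorem together with the explicit program, and Section 4 gives an example. The remaining linear algebra, and two modifications of the theorem, are in the Appendix.

## 2. Nonnegativity of an affine function on an intersection of ellipsoids

### 2.1. The certificate

Let $S$ be an affine subspace of a Euclidean space, let $w_\ell:S\to\mathbb R^{M_\ell}$, $\ell=0,\dots,k$, be affine mappings, and let

$$Z=\{s\in S\mid \|w_\ell(s)\|\le1,\ \ell=0,\dots,k\}.$$

Norms are Euclidean, and sums and products over $\ell$ run from $0$ to $k$. A *certificate* for an affine function $h:S\to\mathbb R$ consists of a real $\gamma$ and vectors $y_\ell\in\mathbb R^{M_\ell}$ such that

$$h(s)=\gamma+\sum_\ell y_\ell^{\mathrm T}w_\ell(s)\qquad\forall s\in S,\tag{1}$$

$$\gamma\ge\sum_\ell\|y_\ell\|.\tag{2}$$

By Cauchy's inequality, a function with a certificate is nonnegative on $Z$.

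### 2.2. Existence of a certificate

**Proposition 2.1.** *Assume that $Z$ is bounded and that some $\bar s\in S$ satisfies $\rho:=\max_\ell\|w_\ell(\bar s)\|<1$. Then every affine function $h$ which is nonnegative on $Z$ has a certificate.*

**Proof.** For $\varepsilon\in(0,1]$, let $s_\varepsilon$ maximize the function

$$F(s)=e^{-h(s)/\varepsilon}\prod_\ell\bigl(1-\|w_\ell(s)\|^2\bigr)\tag{3}$$

over the compact set $Z$. Since $F(\bar s)>0$, all the numbers $r_\ell=\|w_\ell(s_\varepsilon)\|$ are less than $1$. Hence $s_\varepsilon$ is interior to $Z$ in $S$, and the derivative of $-\varepsilon\ln F$ along $S$ vanishes there. This derivative is that of the affine function $h-\sum_\ell y_\ell^{\mathrm T}w_\ell$, where

$$y_\ell=-\frac{2\varepsilon}{1-r_\ell^2}\,w_\ell(s_\varepsilon).\tag{4}$$

That function is therefore a constant $\gamma$ on $S$, which is (1).

Now evaluate (1) at two points. At $s_\varepsilon$, we use $h(s_\varepsilon)\ge0$ and $(1-r_\ell)\|y_\ell\|=2\varepsilon r_\ell/(1+r_\ell)\le\varepsilon$ to get

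$$\gamma=h(s_\varepsilon)+\sum_\ell r_\ell\|y_\ell\|\ \ge\ \sum_\ell\|y_\ell\|-(k+1)\varepsilon.\tag{5}$$

At $\bar s$, Cauchy's inequality gives

$$\gamma\le h(\bar s)+\rho\sum_\ell\|y_\ell\|.\tag{6}$$

Since $\rho<1$, (5) and (6) bound $\sum_\ell\|y_\ell\|$, and then $|\gamma|$, uniformly in $\varepsilon$. Any limit point of $(\gamma,y_0,\dots,y_k)$ as $\varepsilon\to0$ satisfies (1) and, by (5), also (2). $\square$

## 3. The robust counterpart under ellipsoidal uncertainty

### 3.1. The uncertainty sets

As in [3], an *ellipsoid* is a set

$$U(\Pi,Q)=\{\Pi(u)\mid\|Qu\|\le1\},$$

where $\Pi:\mathbb R^L\to\mathbb R^{m\times n}$ is a one-to-one affine mapping and $Q$ is an arbitrary $M\times L$ matrix. Flat ellipsoids and ellipsoidal cylinders are thus allowed. The assumptions of [3] are the following.

- **A.** $\mathcal U=\bigcap_{\ell=0}^kU(\Pi_\ell,Q_\ell)$, where $\Pi_\ell(u)=P_\ell^0+\sum_{j=1}^{L_\ell}u_jP_\ell^j$, and the matrices $P_\ell^j$ (of size $m\times n$) and $Q_\ell$ (of size $M_\ell\times L_\ell$) are given.
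- **B.** $\mathcal U$ is bounded.
- **C.** (Slater condition) There are $\bar A,\bar u^0,\dots,\bar u^k$ with $\bar A=\Pi_\ell(\bar u^\ell)$ and $\|Q_\ell\bar u^\ell\|<1$ for $\ell=0,\dots,k$.

For $m\times n$ matrices put $\langle X,Y\rangle=\operatorname{Tr}(XY^{\mathrm T})$, and let $p_\ell(\Lambda)\in\mathbb R^{L_\ell}$ be the vector with entries $\langle\Lambda,P_\ell^j\rangle$, $j=1,\dots,L_\ell$. Then

$$\langle\Lambda,\Pi_\ell(u)\rangle=\langle\Lambda,P_\ell^0\rangle+p_\ell(\Lambda)^{\mathrm T}u.\tag{7}$$

If $e_i$ is the $i$th standard basis vector of $\mathbb R^m$, the $i$th constraint of the linear program reads $\langle e_ix^{\mathrm T},A\rangle\ge0$.

### 3.2. The conic quadratic program

*A single ellipsoid.* Let $k=0$ and $Q_0=I$. By (7) and Cauchy's inequality, the $i$th constraint holds throughout $\mathcal U$ exactly when

$$\|p_0(e_ix^{\mathrm T})\|\le\langle e_ix^{\mathrm T},P_0^0\rangle .$$

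*The general case.* Here the matrix $e_ix^{\mathrm T}$ is split into $k+1$ parts, one for each ellipsoid. Introduce variables $\Lambda_{i\ell}\in\mathbb R^{m\times n}$, $y_{i\ell}\in\mathbb R^{M_\ell}$ and $t_{i\ell}\in\mathbb R$, and consider the system

$$(\mathcal C_i)\qquad
\begin{aligned}
&\sum_\ell\Lambda_{i\ell}=e_ix^{\mathrm T},\qquad \sum_\ell t_{i\ell}\le\sum_\ell\langle\Lambda_{i\ell},P_\ell^0\rangle,\\
&p_\ell(\Lambda_{i\ell})=Q_\ell^{\mathrm T}y_{i\ell},\qquad \|y_{i\ell}\|\le t_{i\ell},\qquad \ell=0,\dots,k.
\end{aligned}$$

**Theorem 3.1** (Ben-Tal and Nemirovski [3]). *Under assumptions A–C, a vector $x$ is robust feasible if and only if it extends to a feasible solution of the conic quadratic program*

$$(\mathrm{CQP})\qquad\min\{c^{\mathrm T}x\mid f^{\mathrm T}x=1;\ (\mathcal C_1),\dots,(\mathcal C_m)\}.$$

*In particular, $(P_{\mathcal U})$ and (CQP) have the same optimal value and the same optimal vectors $x$.*

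**Proof.** See the Appendix.

The program has $n+m\sum_\ell(mn+M_\ell+1)$ variables and $m(k+1)$ norm constraints; its other constraints are linear. Up to sign, its coefficients are $0$, $1$ and the entries of $c$, $f$, $P_\ell^j$ and $Q_\ell$. One need not know the Slater point to write it down.

## 4. Example

Let $m=1$, $n=3$ and $f=(0,1,0)^{\mathrm T}$. For $0\le\beta\le1$, let $\mathcal U$ consist of the rows $A=(a,b,1)$ for which both

$$w_0=(a-\beta,b)^{\mathrm T}\quad\text{and}\quad w_1=(a+\beta,b)^{\mathrm T}$$

have norm at most $1$. This is an intersection of two flat discs. Put $\tau=\sqrt{1-\beta^2}$ and $x=(0,1,\tau)^{\mathrm T}$. The function $h=Ax=b+\tau$ has minimum $0$ on $\mathcal U$, so $x$ is robust feasible.

The solutions of (1) are $y_0=(\sigma,\eta)^{\mathrm T}$, $y_1=(-\sigma,1-\eta)^{\mathrm T}$, $\gamma=\tau+2\beta\sigma$, with $\sigma,\eta$ arbitrary. Condition (2) becomes

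$$\tau+2\beta\sigma\ge\sqrt{\sigma^2+\eta^2}+\sqrt{\sigma^2+(1-\eta)^2}.\tag{8}$$

For $\beta<1$, take $\eta=1/2$ and $\sigma=\beta/(2\tau)$; both sides of (8) then equal $1/\tau$.

For $\beta=1$ the discs are tangent, and C fails. The left side of (8) is now $2\sigma$, while the right side exceeds $2|\sigma|$. There is no certificate, so by (III) below, $x$ does not extend to a feasible solution of (CQP). Thus the explicit program does need assumption C.

## Appendix. Proof of Theorem 3.1

Let $S$ be the set of tuples $s=(A,u^0,\dots,u^k)$ solving the linear equations

$$A-\Pi_\ell(u^\ell)=0,\qquad\ell=0,\dots,k,\tag{9}$$

and put $w_\ell(s)=Q_\ell u^\ell$. Fix $x$ and $i$, and let $h(s)=\langle e_ix^{\mathrm T},A\rangle$. The set $\mathcal U$ is the image of $Z$ under $s\mapsto A$, so that:

**(I)** *The $i$th constraint holds at $x$ for all $A\in\mathcal U$ if and only if $h\ge0$ on $Z$.*

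The set $Z$ is bounded, because $\mathcal U$ is bounded and the $\Pi_\ell$ are one-to-one. Assumption C supplies the point $\bar s$. Section 2 therefore gives:

**(II)** *$h\ge0$ on $Z$ if and only if $h$ has a certificate.*

An affine function vanishes on the solution set of a consistent system of linear equations exactly when it is a linear combination of those equations. Applied to (9), this says that (1) holds if and only if there are matrices $\Lambda_\ell$ with

$$\langle e_ix^{\mathrm T},A\rangle-\gamma-\sum_\ell y_\ell^{\mathrm T}Q_\ell u^\ell=\sum_\ell\langle\Lambda_\ell,A-\Pi_\ell(u^\ell)\rangle$$

for all $A,u^0,\dots,u^k$. Using (7), compare the coefficients of $A$, the coefficients of $u^\ell$ and the constant terms. The identity is equivalent to

$$\sum_\ell\Lambda_\ell=e_ix^{\mathrm T},\qquad p_\ell(\Lambda_\ell)=Q_\ell^{\mathrm T}y_\ell\ \ \forall\ell,\qquad\gamma=\sum_\ell\langle\Lambda_\ell,P_\ell^0\rangle.$$

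Adding (2), written as $\|y_\ell\|\le t_\ell$ and $\sum_\ell t_\ell\le\gamma$, we obtain:

**(III)** *If $S\neq\emptyset$, then $h$ has a certificate if and only if $x$ extends to a solution of $(\mathcal C_i)$.*

Statements (I)–(III) for $i=1,\dots,m$ prove the theorem. $\square$

**Remark A.1.** *The following two modifications are not needed for Theorem 3.1.*

(i) *Proposition 2.1 holds without boundedness of $Z$. Consequently, Theorem 3.1 holds under A and C alone.*

Let $D$ be the space of directions in $S$ along which all the $w_\ell$ are constant, and let $h\ge0$ on $Z$. For $d\in D$ the line $\bar s+\mathbb Rd$ lies in $Z$, so $h$ is constant along $d$ too. Choose a complement $D'$ of $D$ in $S-\bar s$, and put $S'=\bar s+D'$. The affine mapping $(w_0,\dots,w_k)$ is one-to-one on $S'$, so $Z\cap S'$ is bounded. Proposition 2.1 gives a certificate on $S'$. Both sides of (1) are invariant under shifts from $D$, so (1) holds on all of $S$.

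(ii) *Under A alone, $(P_{\mathcal U})$ is still equivalent to some conic quadratic program, though not necessarily to (CQP).*

If $Z$ is empty, $(P_{\mathcal U})$ is a linear program. Otherwise, call $\ell$ *tight* if $\|w_\ell\|=1$ throughout $Z$. The set $Z$ is convex, and the midpoint of two distinct unit vectors has norm less than $1$. Hence a tight $w_\ell$ is constant on $Z$. Replace each tight inequality by the linear equations fixing $w_\ell$ at this value. This leaves $Z$ unchanged and replaces $S$ by an affine subspace $S''$. If no inequality remains, add the trivial one with $w\equiv0$.

Each remaining inequality is strict at some point of $Z$, so all of them are strict at the average of these points. By (i), statement (II) holds on $S''$ with the remaining mappings. Finally, (1) holds on $S''$ exactly when it holds at the points of an affine basis of $S''$. This is a finite system of linear equations in $x$, $\gamma$ and the $y_\ell$, and together with (2) it gives the required conic quadratic constraints.

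The argument in (ii) is a simple instance of facial reduction [4], and it requires knowing the tight constraints. For an explicit exact dual of an arbitrary conic quadratic program, with no Slater condition, see the more elaborate construction of Hu [8].
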